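# The Cost of Ignoring Endogenous Absenteeism: Sharp Bounds for the Nursevendor Problem

Claude

*Autonomous unpublished manuscript*

When nurses are absent more often from thinly staffed shifts, a hospital unit that treats its observed absenteeism rate as fixed can settle on too few nurses. We determine how expensive this mistake can be in the binomial "nursevendor" model of Green, Savin and Savva. For any demand distribution and any non-increasing absenteeism rate function, a self-consistent staffing level with absenteeism rate $\gamma$ costs at most $1/(1-\gamma)$ times the optimum, and this factor cannot be improved. For logit absenteeism with a given nonnegative intercept, we find the exact worst-case loss when learning reaches the same level from every starting point. It is about 22% for a zero intercept. Finally, we let the unit test $k$ further staffing levels, observing their absenteeism rates exactly and otherwise knowing only that the rate is non-increasing. The smallest worst-case relative loss of a deterministic policy is asymptotic to $C/k$, and we identify $C$ as a function of $\gamma$.

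## 1. Introduction and Literature Review

A nurse manager usually knows how often scheduled nurses fail to report. She rarely knows how that figure would change under a different schedule. A natural practice is to insert the observed rate into a staffing calculation, implement the result, and repeat. If absenteeism responds to staffing, this practice can confirm its own assumptions while remaining unnecessarily expensive.

Green et al. (2013), henceforth GSS, document such a response in an emergency department and incorporate it into a newsvendor model with binomial attendance. (We refer to the numbering and numerical results of their January 2011 version.) Their Proposition 3 shows that a self-consistent staffing level does not exceed the optimal one, assuming logit absenteeism and a condition that ensures convexity. They assess the resulting cost numerically, for uniform demand, and report gaps of up to 26%. They suggest that strong endogeneity can make the loss large even when absenteeism is low. Later work treats heterogeneous absenteeism rates (Wang and Gupta (2014)) and distributionally robust staffing with float pools (Ryu and Jiang (2019)). We are not aware of a distribution-free bound on the cost of self-consistent staffing.

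Decisions that confirm a misspecified model also arise in revenue management (Cooper et al. (2006)), in salvage value estimation (Cachon and Kök (2007)), and in performative prediction (Perdomo et al. (2020)). Standard guarantees in performative prediction depend on curvature and Lipschitz constants, and Miller et al. (2021) show that the loss can be arbitrarily large. For a newsvendor whose order influences demand, Lee et al. (2012) show that learning can forfeit almost all of the attainable profit. Closest to our question, Catalán (2026) considers linear demand feedback. He brackets the loss using recourse duals, computes it exactly for uniform demand, and shows that no nontrivial distribution-free bound holds for the relative profit loss.

In the nursevendor problem the objective is cost, and the feedback changes both the mean and the variance of supply. We show that this setting admits sharp distribution-free bounds. Our contributions are as follows.

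1. For non-increasing absenteeism, we find the exact worst-case cost of a self-consistent level (Proposition 1). The understaffing result of GSS follows without their logit and convexity assumptions. If absences are unpaid, every self-consistent level is optimal (Corollary 1).

2. For logit absenteeism with intercept $\alpha\ge0$, we show that learning from a suitable start holds, or revisits every second period, a level whose relative loss is at most an explicit constant $\kappa(\alpha)$. We construct instances in which learning approaches this loss from every start, even if past observations are averaged (Proposition 2).

3. For a unit at a self-consistent level that knows only that absenteeism is non-increasing, we bound the value of $k$ noiseless experiments from both sides. The bounds concern deterministic policies and are asymptotically exact as $k$ grows or as the absenteeism rate vanishes (Proposition 3).

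The first two results parallel the distinction between the prices of anarchy and stability (Koutsoupias and Papadimitriou (1999), Anshelevich et al. (2008)). The third uses pruning by monotonicity, as in Tuy (2000), and the device of hiding a small improvement in a flat objective, as in Kleinberg and Leighton (2003).

Section 2 sets out the model, Section 3 presents the bounds, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Nurse Staffing Model and Myopic Learning

The number of nurses required for a shift is a nonnegative integer random variable $T$ with $0<\mathbf E[T]<\infty$. Each scheduled nurse is paid $w_r>0$, whether present or not, and each unit of shortage costs $w_e>w_r$. We measure costs in units of $w_e$ and write $c=w_r/w_e$.

If $y$ nurses are scheduled, each is absent with probability $\gamma(y)\in[0,1)$, independently of the others and of $T$. **Throughout, $\gamma$ is non-increasing.** The attendance rate is $p(y)=1-\gamma(y)$, with limit $p(\infty)$. The logit specification of GSS is
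$$\gamma(y)=\frac1{1+e^{\alpha+\beta y}},\qquad \alpha\ge0,\ \beta>0. \tag{1}$$

Let $N_{n,s}$ be binomial with $n$ trials and success probability $s\in(0,1]$, independent of $T$. Define
$$L(n,s)=\mathbf E[(T-N_{n,s})^+],\qquad G(n,s)=\operatorname{Prob}(T>N_{n,s}),\qquad V(n,s)=cn+L(n,s).$$
Both $L$ and $G$ are non-increasing in each argument. The true expected cost and its minimum are
$$W(y)=V(y,p(y)),\qquad W^*=\min_{y\ge0}W(y).$$

**Lemma 1.** *a) We have $L(n,s)-L(n+1,s)=sG(n,s)$ and, for $n\ge1$, $\partial L(n,s)/\partial s=-nG(n-1,s)$.*

*b) If $y<z$ and $s\le s'$, then*
$$L(y,s)-L(z,s')\le (zs'-ys)\,G(y,s). \tag{2}$$

Part a) appears in the Appendix of GSS. Part b) bounds the benefit of higher staffing by the gain in expected attendance times the current shortage probability. Any benefit from a lower variance of attendance is already covered by this bound.

By part a), $V(\cdot,s)$ is convex, and its smallest minimizer is
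$$B(s)=\min\{n\ge0: sG(n,s)\le c\}.$$
Comparison with $n=0$ gives $B(s)\le\mathbf E[T]/c$. The procedure that GSS call myopic staffing with learning is
$$y_{t+1}=\Phi(y_t),\qquad \Phi(y)=B(p(y)). \tag{3}$$
A level $y$ is *self-consistent* if $\Phi(y)=y$.

## 3. Endogenous Absenteeism: Worst-Case Cost of Myopic Staffing

### 3.1. General Absenteeism Rates: Self-Consistent Staffing

**Proposition 1.** *a) If $y$ is self-consistent, then every optimal staffing level is at least $y$, and*
$$\frac{W(y)}{W^*}\le\frac{p(\infty)}{p(y)}\le\frac1{1-\gamma(y)}. \tag{4}$$

*b) Fix the function $\gamma$, a level $y\ge0$, and a cost ratio $c<p(y)$. The supremum of $W(y)/W^*$ over bounded demand distributions for which $y$ is self-consistent equals $p(\infty)/p(y)$.*

Under (1) we have $p(\infty)=1$. The last bound in (4) is therefore sharp for every $\alpha$, $\beta$ and $y$. Its largest value, at $y=0$, is $1+e^{-\alpha}$.

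This bound involves only a quantity that the unit observes. At a self-consistent level with the 7.34% absenteeism rate found by GSS, the excess cost is below 8%, however strong the endogeneity. Conversely, a gap of 26% requires an absenteeism rate above 20% at the chosen level. The 9% rate quoted for that example in GSS is an average over staffing levels.

The loss can be traced to the wages of absent nurses. Suppose that an absent nurse receives $\rho w_r$, where $0\le\rho\le1$. Put
$$V_\rho(n,s)=cn\,[s+\rho(1-s)]+L(n,s),\qquad W_\rho(n)=V_\rho(n,p(n)).$$

**Corollary 1.** *If $y$ minimizes $V_\rho(\cdot,p(y))$, then*
$$W_\rho(y)\le\left(1+\frac{\rho\,\gamma(y)}{1-\gamma(y)}\right)\min_z W_\rho(z).$$
*In particular, if absences are unpaid, every such level is exactly optimal.*

### 3.2. Logit Absenteeism: Learning from a Favorable Start

When there are several self-consistent levels, a poor outcome may reflect a poor starting point. To measure the loss that remains under a favorable start, define
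$$\kappa(\alpha)=\max_{x>0}\ \frac1x\int_0^x\frac{u\,du}{1+e^{\alpha+u}}. \tag{5}$$

Our lower bound applies to a broad class of learning rules, in the spirit of Milgrom and Roberts (1990). Call a sequence of levels *adaptive* if $y_t=B(\hat s_t)$ for $t\ge1$, where every limit point of the estimates $\hat s_t$ lies in $[p(0),\,p(\limsup_t y_t)]$. This includes (3). It also includes running averages, moving averages and exponential smoothing of the past attendance rates $p(y_0),\dots,p(y_{t-1})$.

**Proposition 2.** *a) Assume (1). Let $\bar n$ be the largest $n$ with $\Phi(n)\ge n$, and put $\hat y=\Phi(\bar n)$. Then $\Phi(\Phi(\hat y))=\hat y$ and*
$$W(\hat y)\le(1+\kappa(\alpha))\,W^*. \tag{6}$$
*In particular, if (3) converges to the same level from every start, that level satisfies (6).*

*b) Fix $\alpha\ge0$, a cost ratio $c<1/(1+e^{-\alpha})$, a level $y\ge0$, and $\varepsilon>0$. There are $\beta>0$ and a bounded demand distribution such that, under (1), every adaptive sequence is eventually equal to $y$, and*
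$$W(y)\ge(1+\kappa(\alpha)-\varepsilon)\,W^*.$$

Table 1 compares the two worst cases, taken over $\beta$, the cost ratio and the demand distribution.

| Intercept | Any self-consistent level: $e^{-\alpha}$ | Limit from every start: $\kappa(\alpha)$ |
|---|---|---|
| $\alpha=0$ | 100% | 22.0% |
| $\alpha=1.533$ (GSS calibration) | 21.6% | 5.9% |

Table 1: Worst-case excess cost relative to the optimum (rounded).

In the instances of part b), the last nurse appears not quite worth her wage at each level between $y$ and a far better one. Removing her raises absenteeism, which makes the next nurse look dispensable too. Each step overlooks the effect on the attendance of those who remain. The integral in (5) adds up these effects.

### 3.3. Myopic Staffing vs. Deliberate Experimentation

Now suppose that the unit knows $c$, the demand distribution, and a self-consistent level $y$ with absenteeism rate $\gamma_0\in(0,1)$. About the rest of $\gamma$ it knows only that it is non-increasing.

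A *$k$-trial policy* is a deterministic rule that selects at most $k$ levels in sequence and learns the exact value of $\gamma$ at each. It then commits to a final level $f$, which need not have been tried. Let $R_k(\gamma_0)$ be the infimum, over these policies, of the worst-case ratio $W(f)/W^*$ over all instances with the given $\gamma_0$.

Let $\theta\in(0,1)$ be the unique solution of
$$2\left(\frac1\theta-1+\ln\theta\right)=\ln\frac1{1-\gamma_0}. \tag{7}$$

**Proposition 3.** *a) For every $k\ge0$,*
$$\frac{(1-\theta)^2}{k+1+(1/\theta-1)\sqrt{k+1}}\ \le\ R_k(\gamma_0)-1\ \le\ \frac{\gamma_0}{(1-\gamma_0)(k+1)}. \tag{8}$$
*The lower bound holds already for any fixed $y$ and any fixed $c<1-\gamma_0$.*

*b) The lower bound has the correct leading constant:*
$$\lim_{k\to\infty}k\,(R_k(\gamma_0)-1)=(1-\theta)^2.$$

As $\gamma_0\to0$, equation (7) gives $(1-\theta)^2\sim\gamma_0$, so both sides of (8) are asymptotic to $\gamma_0/(k+1)$. At low absenteeism rates, then, no correction made without an experiment improves on (4) to first order, while one experiment halves the worst-case loss. For $\gamma_0=0.0734$, the constant in part b) is about 0.054.

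The policy behind the upper bound starts with an optimistic attendance rate. It tries the largest level that could still beat the best known cost by a chosen margin. The observed rate then bounds attendance at all lower levels, and the step is repeated.

## 4. Discussion

The understaffing identified by GSS occurs under weaker assumptions than they impose, but its cost is limited by the absenteeism rate at the chosen level. Under logit absenteeism, a favorable start reduces the worst-case loss from $e^{-\alpha}$ to $\kappa(\alpha)$. Averaging past observations cannot reduce it further, whereas deliberate experiments can.

Our lower bounds use demand distributions of large scale with an atom at zero, and Proposition 2b) uses small $\beta$. Losses for a particular unit may be much smaller. Proposition 3 concerns a unit with no parametric model, since exact observations at two levels would identify (1). It also leaves out sampling error and the cost of running the trials. Sharp constants for restricted demand families and for noisy trials are not settled here.

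## Appendix

### Proof of Lemma 1

An additional nurse reduces the shortage by one exactly when she attends and the others do not cover demand. This gives the first identity. If each nurse has her own attendance probability, the expected shortage is affine in each of them. When all equal $s$, each of the $n$ partial derivatives is $-G(n-1,s)$. This gives the second identity.

For b), first raise the staffing level and then the attendance rate. Since $z-1\ge y$,
$$L(y,s)-L(z,s')=\sum_{n=y}^{z-1}sG(n,s)+z\int_s^{s'}G(z-1,u)\,du\le[(z-y)s+z(s'-s)]\,G(y,s).\qquad\square$$

### A Family of Demand Distributions

All of our lower bounds use one construction. Fix $\pi\in(0,1]$, $c<\pi$, and an integer $y\ge0$. Let $g:[0,\infty)\to[0,1/\pi]$ be non-increasing with bounded support, continuous at $0$, and such that $g(0)=1/\pi$. Put $Q(m)=\int_m^\infty g$.

For $0<\delta<\min(1,\pi/c-1)$ and $M>0$, define
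$$\operatorname{Prob}(T>j)=c(1-\delta)\,g(j/M)+\frac{c\delta}{\pi}(1+\pi^y)\,\mathbf 1\{j<y\},\qquad j=0,1,\dots \tag{A1}$$
This sequence is non-increasing, eventually zero, and at most $c(1+\delta)/\pi<1$. It therefore defines a bounded demand distribution.

**Lemma 2.** *Under (A1), the following hold.*

*a) For all large $M$, we have $sG(n,s)>c$ whenever $n<y$ and $s\ge\pi$, and $B(\pi)=y$.*

*b) For each fixed $K$, uniformly over $n\le KM$ and $s\in(0,1]$,*
$$\frac{V(n,s)}{cM}=\frac nM+(1-\delta)\,Q\!\left(\frac{ns}M\right)+o(1)\qquad(M\to\infty).$$

*Proof.* For $n<y$ and $s\ge\pi$,
$$sG(n,s)\ge\pi\operatorname{Prob}(T>y-1)\longrightarrow c(1+\delta\pi^y)>c.$$
For $n\ge y$ and $s\ge\pi$, we have $\operatorname{Prob}(N_{n,s}<y)\le1-\pi^y$, and hence
$$\pi G(n,s)\le c(1-\delta)+c\delta(1+\pi^y)(1-\pi^y)=c(1-\delta\pi^{2y})<c. \tag{A2}$$
This proves a).

The function $q(m)=\mathbf E[(T-m)^+]=\int_m^\infty\operatorname{Prob}(T>\lfloor t\rfloor)\,dt$ is 1-Lipschitz. Therefore
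$$|L(n,s)-q(ns)|\le\mathbf E|N_{n,s}-ns|\le\sqrt n/2.$$
Monotonicity of $g$ gives $|q(m)-cM(1-\delta)Q(m/M)|\le c(1+2y)/\pi$. These two estimates prove b). $\square$

### Proof of Proposition 1

a) The level $y$ is the smallest minimizer of $V(\cdot,p(y))$. For $z<y$, it follows that
$$W(z)\ge V(z,p(y))>V(y,p(y))=W(y).$$
For $z>y$, combine (2) with $G(y,p(y))\le c/p(y)$:
$$W(y)-W(z)\le c(y-z)+\frac{c\,[zp(z)-yp(y)]}{p(y)}=cz\left(\frac{p(z)}{p(y)}-1\right).$$
Since $cz\le W(z)$, we obtain $W(y)/W(z)\le p(z)/p(y)$.

b) Use (A1) with $\pi=p(y)$ and $g=\pi^{-1}\mathbf 1_{[0,1)}$. By Lemma 2, $y$ is self-consistent for large $M$, and $W(y)/(cM)\to(1-\delta)/\pi$. For $z=\lceil M/p(\infty)\rceil$, we have $W(z)/(cM)\to1/p(\infty)$. Let $\delta\to0$. $\square$

### Proof of Corollary 1

Write $V_\rho(n,s)=ns\,\omega(s)+L(n,s)$, where $\omega(s)=c\,[1+\rho(1-s)/s]$ is non-increasing and at least $c$. Put $\pi=p(y)$. The inequality $V_\rho(y+1,\pi)\ge V_\rho(y,\pi)$ gives $G(y,\pi)\le\omega(\pi)$.

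For $z>y$ and $s=p(z)$, inequality (2) yields
$$W_\rho(y)-W_\rho(z)\le zs\,[\omega(\pi)-\omega(s)]\le W_\rho(z)\left(\frac{\omega(\pi)}c-1\right).$$

For $z<y$ and $s=p(z)\le\pi$, let $J$ be binomial with parameters $z$ and $s/\pi$. If $J$ nurses each attend with probability $\pi$, attendance is distributed as $N_{z,s}$. Hence
$$W_\rho(y)\le\mathbf E[V_\rho(J,\pi)]=zs\,\omega(\pi)+L(z,s)\le W_\rho(z).\qquad\square$$

### Proof of Proposition 2

**Part a).** Write $p_j=p(j)$. The level $\bar n$ exists because $\Phi$ is bounded and $\Phi(0)\ge0$.

*Step 1: locating $\hat y$.* Put $n=\bar n$ and suppose that $\Phi(n)>n$. Since $\Phi(n+1)\le n$,
$$p_nG(n,p_n)>c\ge p_{n+1}G(n,p_{n+1}). \tag{A3}$$
This excludes $n=0$, because $G(0,\cdot)$ is constant.

Let $\ell(x)=-\ln\gamma(x)$. From $\ell'\le\beta$ and $\ell(n)\ge\beta n$ we get $n\,\ell(n+1)\le(n+1)\,\ell(n)$. Hence $\gamma(n+1)^j\ge\gamma(n)^{j+1}$ for $0\le j\le n$.

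By Theorem 1(a) of Klenke and Mattner (2010), $N_{n_1,s_1}$ is stochastically smaller than $N_{n_2,s_2}$ when $n_1\le n_2$ and $(1-s_1)^{n_1}\ge(1-s_2)^{n_2}$. (The case $n_1=0$ is trivial.) Therefore
$$p_nG(j+1,p_n)\le p_{n+1}G(j,p_{n+1}),\qquad 0\le j\le n.$$
Together with (A3), the cases $j=n$ and $j=n-1$ give $\Phi(n)=n+1$ and $\Phi(n+1)=n$.

Whether or not $\Phi(\bar n)=\bar n$, the level $y=\hat y$ thus lies in $\{\bar n,\bar n+1\}$ and satisfies $\Phi(\Phi(y))=y$. In particular, a common limit of (3) must equal $y$. Moreover,
$$\Phi(y)\le y,\qquad \Phi(j)\le j-1\quad\text{for all }j>y. \tag{A4}$$
For $z<y$ we have $z\le\bar n\le y$, so $W(z)\ge V(z,p_{\bar n})\ge V(y,p_{\bar n})\ge W(y)$. It remains to compare $y$ with larger levels.

*Step 2: increments above $y$.* Extend $p$ to real arguments by (1), and define
$$h(x)=\frac{p'(x)}{p(x)}=\beta\gamma(x),\qquad H(z)=\int_0^zx\,h(x)\,dx,\qquad r_j=\frac{p_{j+1}}{p_j}-1.$$
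Both $h$ and $r_j$ are decreasing. Since $xh(x)\le\beta xe^{-\beta x}\le1/e$, the function $x/p(x)$ is increasing. Consequently
$$jr_j=\int_j^{j+1}\frac{j}{p_j}\,p'(x)\,dx\le H(j+1)-H(j). \tag{A5}$$

For $j>y$, (A4) gives $V(j,p_{j+1})\le V(j+1,p_{j+1})$ and $G(j-1,p_j)\le c/p_j$. By Lemma 1a),
$$W(j)-W(j+1)\le V(j,p_j)-V(j,p_{j+1})\le cjr_j\le c\,[H(j+1)-H(j)]. \tag{A6}$$

*Step 3: the increment at $y$.* We claim that
$$W(y)-W(y+1)\le cH(y+1). \tag{A7}$$
If $y=0$, then $\Phi(1)=0$ gives $W(0)=V(0,p_1)\le W(1)$, which suffices. If $y\ge1$, then $\Phi(y)\le y$ gives
$$W(y)-W(y+1)\le V(y+1,p_y)-V(y+1,p_{y+1})=(y+1)\int_{p_y}^{p_{y+1}}G(y,s)\,ds. \tag{A8}$$
For $y\ge2$, the right-hand side is at most $c(y+1)r_y\le c(r_1+yr_y)$. By (A5), this is at most $cH(y+1)$.

For $y=1$, the function $G(1,\cdot)$ is affine, and (A4) gives $G(1,p_i)\le c/p_i$ for $i=1,2$. Thus (A8) is at most
$$c\left(\frac{p_2}{p_1}-\frac{p_1}{p_2}\right)=2c\sinh d,\qquad\text{where } d=\int_1^2h\le h(1)\le\frac1e.$$
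Since $p\ge\gamma$, we have $-h'=\beta ph\ge h^2\ge d^2$ on $[0,1]$. Hence
$$H(2)-2d=\int_0^1x\,[h(x)-h(2-x)]\,dx\ge d^2\int_0^1x(1-x)\,dx=\frac{d^2}6.$$
Also $2\sinh d-2d\le(d^3/3)\cosh d\le d^2/6$, because $d\cosh d<1/2$. So $2\sinh d\le H(2)$, which proves (A7).

Adding (A6) and (A7), we obtain for every $z>y$
$$W(y)-W(z)\le cH(z)=\frac c\beta\int_0^{\beta z}\frac{u\,du}{1+e^{\alpha+u}}\le\kappa(\alpha)\,cz\le\kappa(\alpha)\,W(z).$$

**Part b).** Put $P(u)=1/(1+e^{-\alpha-u})$, $\mu(u)=uP(u)$ and $\pi=P(0)$. Let $x$ attain the maximum in (5). Define a continuous decreasing function $\tilde g$ by $\tilde g(\mu(u))=1/P(u)$. Use (A1) with $g=\tilde g\,\mathbf 1_{[0,\mu(x))}$, and set $\beta=1/M$, so that $p(n)=P(n/M)$.

We first show that, for all large $M$,
$$sG(n,s)<c\qquad\text{for all }n\ge y\text{ and }s\in[\pi,p(n+1)]. \tag{A9}$$
Otherwise there is a sequence of violations along which $M\to\infty$, $n/M\to u\in[0,\infty]$, and $s\to\bar s\in[\pi,P(u)]$. Each of the following cases gives a contradiction.

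- If $u=0$, then $\bar s=\pi$, and (A2) gives $\limsup sG(n,s)<c$.
- If $0<u<\infty$, then $N_{n,s}/M\to u\bar s$ in probability, and the contribution of the last term in (A1) vanishes. Write $\bar s=P(u')$ with $0\le u'\le u$. Then $u\bar s\ge\mu(u')$, so $\limsup sG(n,s)\le c(1-\delta)\,\bar s\,\tilde g(u\bar s)\le c(1-\delta)$.
- If $u=\infty$, then $N_{n,s}/M\to\infty$ in probability, so $G(n,s)\to0$.

Fix $M$ large enough for (A9) and Lemma 2a), and consider an adaptive sequence. Put $n^*=\limsup_t y_t<\infty$ and $n=\max(y,n^*-1)$. All limit points of its estimates lie in $[\pi,p(n+1)]$. On this interval $sG(n,s)<c$ and, if $y\ge1$, $sG(y-1,s)>c$. By continuity, both inequalities hold on a neighborhood of the interval. Thus $y\le y_t\le n$ for all large $t$. This forces $n^*\le\max(y,n^*-1)$, so $n^*=y$, and the sequence is eventually equal to $y$.

Finally,
$$Q(0)=\int_0^x\frac{\mu'(u)}{P(u)}\,du=\int_0^x\left(1+\frac u{1+e^{\alpha+u}}\right)du=x\,(1+\kappa(\alpha)).$$
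Lemma 2b) gives $W(y)/(cM)\to(1-\delta)Q(0)$ and $W(\lceil xM\rceil)/(cM)\to x$. Choose $\delta$ small and then $M$ large. $\square$

### Proof of Proposition 3

Put $\pi=1-\gamma_0$, $\Gamma=\gamma_0/\pi$, $\Lambda=\ln(1/\pi)$ and $C=(1-\theta)^2$.

*Step 1: a search procedure.* Choose a tolerance $R>1$ and an incumbent level of known cost $U_0\le W(y)$. Set $s_0=1$ and $z_0=\infty$. At stage $i\ge1$, form the finite set
$$Z_i=\{z: y<z<z_{i-1},\ V(z,s_{i-1})<U_{i-1}/R\}.$$
If $Z_i$ is empty, return the best level found. Otherwise try $z_i=\max Z_i$, and put $s_i=p(z_i)$ and $U_i=\min(U_{i-1},W(z_i))$. The levels $z_i$ decrease strictly, and $\pi\le s_i\le s_{i-1}$.

We claim that every $z$ with $W(z)<U_{i-1}/R$ belongs to $Z_i$. For $i=1$, this follows from $V(z,1)\le W(z)$ and from the fact, shown in the proof of Proposition 1, that $W(z)\ge W(y)$ for $z\le y$. If $W(z)<U_i/R$, then $z\in Z_i$ by induction, and $z\ne z_i$. Hence $z<z_i$ and $p(z)\le s_i$, so $z\in Z_{i+1}$. The returned level therefore costs at most $RW^*$.

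*Step 2: the upper bound in (8).* For $z>y$ and $\pi\le s\le s'$, Lemma 1a) and $G(z-1,s)\le c/\pi$ give
$$V(z,s)\le V(z,s')+cz\,\frac{s'-s}\pi\le\left(1+\frac{s'-s}\pi\right)V(z,s'). \tag{A10}$$
Suppose that $k$ trials have been made and that some $z$ lies in $Z_{k+1}$. Put $\Delta_i=(s_{i-1}-s_i)/\pi$ for $i\le k$, and $\Delta_{k+1}=(s_k-\pi)/\pi$. These numbers are nonnegative and sum to $\Gamma$. By (A10),
$$U_i<\frac{(1+\Delta_i)\,U_{i-1}}R\quad(i\le k),\qquad U_0\le W(y)\le V(z,\pi)<\frac{(1+\Delta_{k+1})\,U_k}R.$$
Multiplying these and applying the arithmetic–geometric mean inequality gives $R<1+\Gamma/(k+1)$. With $R=1+\Gamma/(k+1)$ and incumbent $y$, the procedure therefore stops within $k$ trials.

*Step 3: the lower bound in (8).* Define a continuous non-decreasing function $\sigma$ by $\sigma=\pi$ on $[0,\theta^2]$, $\sigma=1$ on $[1,\infty)$, and
$$\ln\sigma(x)=\ln\pi+\int_{\theta^2}^x\left(\frac{\sqrt u}\theta-1\right)\frac{du}u,\qquad\theta^2\le x\le1.$$
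Continuity at $x=1$ is exactly (7). Put $\mu(x)=x\sigma(x)$. Let $g=1/\pi$ on $[0,\mu(\theta^2)]$ and $g=0$ on $(1,\infty)$, and let
$$g(\mu(x))=\frac1{\mu'(x)}=\frac\theta{\sigma(x)\sqrt x},\qquad\theta^2\le x\le1.$$
Then $g$ is admissible in (A1), and $Q(\mu(x))=(1-x)^+$. The function $v(x,s)=x+Q(xs)$ consequently satisfies $v(x,\sigma(x))=1$ for all $x\in[0,1]$.

For $0\le j\le k+1$, define $x_j$ by $\sqrt{x_j}=\theta+(1-\theta)\sqrt{j/(k+1)}$, and put $\sigma_j=\sigma(x_j)$. For $j\ge1$,
$$\theta\sqrt{x_j}\,\ln\frac{\sigma_j}{\sigma_{j-1}}\ge\int_{x_{j-1}}^{x_j}\theta\sqrt x\;d\ln\sigma(x)=\Big[(\sqrt x-\theta)^2\Big]_{x_{j-1}}^{x_j}=\frac C{k+1}.$$
Let $x\in[x_{j-1},x_j]$. The interval $[x\sigma_{j-1},x\sigma_j]$ lies in $[\mu(x_{j-1}),\mu(x_j)]$, where $m\,g(m)\ge\theta\sqrt{x_{j-1}}$. Hence
$$v(x,\sigma_{j-1})-v(x,\sigma_j)\ge\theta\sqrt{x_{j-1}}\,\ln\frac{\sigma_j}{\sigma_{j-1}}\ge\sqrt{\frac{x_{j-1}}{x_j}}\,\frac C{k+1}\ge D, \tag{A11}$$
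where $D$ is the left-hand side of (8). The last inequality holds because $x_{j-1}/x_j$ is smallest at $j=1$.

Use the demand (A1) with $M$ large, and run a $k$-trial policy against the attendance function $n\mapsto\sigma(n/M)$. By Lemma 2a), $y$ is self-consistent, with attendance rate $\pi$. Let $f$ be the final level. One of the $k+1$ blocks
$$I_j=\{n: x_{j-1}M<n\le x_jM\},\qquad 1\le j\le k+1,$$
contains no trial. Change the attendance function on that block as follows.

- If $f\notin I_j$, use $\sigma_j$ throughout $I_j$. Put $z=\min I_j$ and $x=x_{j-1}$.
- If $f\in I_j$, use $\sigma_{j-1}$ up to and including $f$, and $\sigma_j$ on the rest of $I_j$. Put $z=f+1$ and $x=f/M$.

The new attendance function is non-decreasing and satisfies $p(z)\ge\sigma_j$. It is unchanged at $y$ and at every trial, so the policy still returns $f$. In both cases, Lemma 2b) and $Q\le1$ give
$$\frac{W(f)}{cM}\ge v(x,\sigma_{j-1})-\delta-o(1),\qquad\frac{W(z)}{cM}\le v(x,\sigma_j)+o(1).$$
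In the first case we have used $v(x,\sigma_{j-1})=1$, together with $W(f)\ge cf$ if $f>M$. Since $\theta^2\le v(x,\sigma_j)\le1$, inequality (A11) shows that $R_k(\gamma_0)\ge1+D$ upon letting $M\to\infty$ and then $\delta\to0$. This also gives $\liminf_k k(R_k-1)\ge C$.

*Step 4: the matching constant in b).* Fix $\eta>0$. Run the procedure from $y$ with tolerance $1+\eta$. By Step 2, this takes at most $\lceil\Gamma/\eta\rceil$ trials. Then restart it with tolerance $R=1+\varepsilon$, using the returned level as incumbent. In this second run, $U_0\le(1+\eta)W^*$.

Suppose that the second run makes $K$ trials. Put $t_i=cz_i/U_0\in(0,1)$ for $1\le i\le K$. For $1\le i<K$, put
$$d_i=t_i-t_{i+1},\qquad \tau_i=\frac{s_{i-1}}{s_i}-1,\qquad b_i=\frac{s_iG(z_i-1,s_i)}c,\qquad \xi_i=\frac{U_{i-1}-U_i}{U_0}.$$
Then $\sum d_i\le1$, $\sum\ln(1+\tau_i)\le\Lambda$ and $\sum\xi_i\le\eta$.

Let $\varepsilon'=\varepsilon/[(1+\varepsilon)(1+\eta)]$. We have $W(z_i)\ge U_i\ge U_0/(1+\eta)$. The definitions of $Z_i$ and $Z_{i+1}$ then give the left-hand inequalities below, and Lemma 1a) gives the right-hand ones:
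$$\varepsilon'-\xi_i\le\frac{W(z_i)-V(z_i,s_{i-1})}{U_0}\le t_i\tau_ib_i,\qquad \varepsilon'\le\frac{W(z_i)-V(z_{i+1},s_i)}{U_0}\le d_i(1-b_i).$$
Averaging these with weights proportional to $d_i$ and $t_i\tau_i$ eliminates $b_i$:
$$\varepsilon'-\xi_i\le\frac{t_i\tau_i\,d_i}{t_i\tau_i+d_i}=\min_\lambda\left[\lambda^2t_i\tau_i+(1-\lambda)^2d_i\right].$$
Taking $\lambda=\min(1,\theta/\sqrt{t_i})$, we obtain
$$\varepsilon'-\xi_i\le\theta^2\tau_i+\psi(t_i)\,d_i,\qquad\psi(t)=\big[(1-\theta/\sqrt t)^+\big]^2. \tag{A12}$$

Call $i$ *regular* if $\tau_i\le\eta$ and $d_i\le\eta$. At most $\Lambda/\ln(1+\eta)+1/\eta$ indices are not regular. Since $\psi$ is non-decreasing, every regular index satisfies
$$\tau_i\le(1+\eta)\ln(1+\tau_i),\qquad\psi(t_i)\,d_i\le\int_{t_{i+1}}^{t_i}\psi+\eta\,[\psi(t_i)-\psi(t_{i+1})].$$
Furthermore, $0\le\psi\le1$, and (7) gives
$$\theta^2\Lambda+\int_0^1\psi=\big(2\theta-2\theta^2+2\theta^2\ln\theta\big)+\big(1-4\theta+3\theta^2-2\theta^2\ln\theta\big)=C.$$
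Summing (A12) over the regular indices shows that there are at most $[C+\eta(2+\Lambda)]/\varepsilon'$ of them.

The two runs together therefore use at most $K_\eta+A_\eta/\varepsilon$ trials, where $A_\eta=(1+\eta)[C+\eta(2+\Lambda)]$ and $K_\eta$ depends only on $\eta$ and $\gamma_0$. For $k>K_\eta$, choose $\varepsilon=A_\eta/(k-K_\eta)$. Step 1 gives $R_k\le1+\varepsilon$, so $\limsup_k k(R_k-1)\le A_\eta$. Letting $\eta\to0$ completes the proof. $\square$
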